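\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

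\title{The Effective Horizon Determines the Memory Cost\\ of the Deadly Triad in $Q$-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Deep $Q$-Network uses a target network, truncation, and experience replay. Chen, Clarke and Maguluri showed that the first two suffice to learn $Q^*$ from $\tO(\epsilon^{-2})$ samples, storing only $2d$ numbers, when the span of the $d$ features is closed under the Bellman operator. We determine the memory needed when the span merely contains $Q^*$. Let $\kappa=\log_2|\cA|/(1-\gamma)$. For $\gamma\geq1/2$ and $\kappa$ above an absolute constant, every algorithm that reaches accuracy $\epsilon$ with $M$ bits of memory and a trajectory of length $N$ must have $M\geq\epsilon^{-2}$ or $MN\geq d^{\Omega(\kappa)}\epsilon^{-2}$. The bound is unconditional. It holds with two actions, fast mixing, well-conditioned features and bounded concentrability. We also give an algorithm showing that both alternatives are tight, the first up to a fixed polynomial in $d$ and the second up to the constant in the exponent. Thus an agent either keeps a memory comparable in size to its data set, or pays a factor $d^{\Theta(\kappa)}$.
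\end{abstract}

\section{Introduction}
Finding a sound form of $Q$-learning with function approximation is a long-standing problem in reinforcement learning (RL) \cite{sutton1999}. Off-policy sampling, bootstrapping and function approximation, together called the deadly triad \cite{sutton2018}, can cause divergence even when the features represent the optimal $Q$-function $Q^*$ exactly \cite{baird1995}. Much of the work on this problem seeks an incremental remedy, which keeps a few weight vectors and discards each transition after using it \cite{maei2010,carvalho2020,zhang2021,chen2022}.

The starting point of this paper is the result of Chen, Clarke and Maguluri \cite{chen2022}. From the Deep $Q$-Network \cite{mnih2015} they keep the target network and truncation, and they drop experience replay. Their algorithm stores two weight vectors, follows one trajectory, and has sample complexity $\tO(\epsilon^{-2})$. Its residual error, however, is governed by how well the features represent the Bellman images of \textit{all} bounded candidate functions. One would prefer a guarantee that asks only for $Q^*$ to be represented, and reducing this error is one of the problems left open in \cite{chen2022}.

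We show that the obstacle is the ingredient that was dropped. Our contributions are as follows.

\begin{itemize}
\item \textbf{A Memory Lower Bound for Every Algorithm.} Suppose that $Q^*$ is linear in $d$ features, and let $\kappa=\log_2|\cA|/(1-\gamma)$. An algorithm with $M$ bits and $N$ samples needs
\[
M\geq \epsilon^{-2}\qquad\text{or}\qquad MN\geq d^{\Omega(\kappa)}\epsilon^{-2}
\]
to estimate $Q^*$ or to find an $\epsilon$-optimal policy (Theorem \ref{thm:lower}). It may choose its own actions and use unlimited computation. With two actions the exponent already grows linearly in the effective horizon $1/(1-\gamma)$. In particular, no algorithm with $\mathrm{poly}(d)\,\epsilon^{-1.99}$ bits has polynomial sample complexity.

\item \textbf{Matching Upper Bounds.} Under a coverage condition that the hard instances satisfy, a replay buffer of $\mathrm{poly}(d)\,\epsilon^{-2}$ transitions suffices. Without such a buffer, it suffices to pay a factor $d^{\mathcal{O}(\kappa)}$, either in memory or in samples (Theorem \ref{thm:upper}). These guarantees use one off-policy trajectory and involve the approximation error of $Q^*$ alone.
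\end{itemize}

The hard instances also settle a smaller question from \cite{chen2022}. Their truncated projected Bellman equation has $2^{d^{\Omega(1)}}$ solutions, only one of which is $Q^*$ (Proposition \ref{prop:PBE}).

\subsection{Related Work}

\textbf{Stable Variants of Linear $Q$-Learning.} Stability has been obtained from negative drift conditions \cite{melo2008}, from gradient descent on the projected Bellman error \cite{maei2010}, and from target networks \cite{carvalho2020,zhang2021,chen2022,lee2026}. None of these analyses guarantees recovery of $Q^*$ from realizability alone. The multi-step method of \cite{carvalho2023} uses a simulator to try every action at the same state. It is known that the projected Bellman equation can have several solutions \cite{lim2025}. Our lower bound is not tied to that equation or to any update rule.

\textbf{Learning under Realizability.} Xie and Jiang \cite{xie2021} learn a realizable $Q^*$ from a stored data set under a strong concentrability condition. Weaker coverage leads to statistical lower bounds \cite{wang2021,foster2022}. There are also statistical \cite{weisz2022} and computational \cite{kane2022,kane2023} lower bounds for planning with a linear $Q^*$. From these last works we take the idea of making $Q^*$ a low-degree polynomial in a hidden Boolean vector. Our instances differ in being statistically easy and in requiring no exploration.

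\textbf{Experience Replay.} Replay was introduced in \cite{lin1992}. Theoretical work has examined the effect of the buffer size on particular algorithms \cite{liu2018} and has used replay to remove correlations in Markovian data \cite{agarwal2022}. Replay-free deep RL has been studied empirically \cite{elsayed2024}. Our chains mix quickly, so the need for memory here does not come from correlations.

\textbf{Memory--Sample Trade-offs.} Raz \cite{raz2016} proved that parity learning needs quadratic memory or exponentially many samples, and sparse versions are treated in \cite{garg2018}. For noisy parities in $n$ variables with bias $\beta$, a memory bound $\Omega(n^2/\beta)$ was proved in \cite{garg2021}, and a recent preprint obtains the optimal bound \cite{lpn2027}. Lower bounds on the product of memory and sample size appear in \cite{dagan2018,dudeja2024}. These results concern independent samples in supervised or unsupervised problems. Our main task is to show that such hardness arises inside a well-conditioned \textit{linear} model, through the Bellman equation alone. The parity bound that we then need is proved directly, by combining the decomposition of Forbes and Kelley \cite{forbes2018} with hypercontractivity \cite{odonnell2014}.

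\textbf{Other Work.} Our algorithm combines several known ideas: weighted $\ell_p$ analysis of the Bellman operator \cite{munos2007}, tests of the Bellman residual against a function class \cite{xie2020}, recentering at a reference point \cite{wainwright2019}, and Maurey's random sparsification. That $|t|^p$ is a polynomial for even $p$ was recently exploited to compute fixed points of $\ell_p$-contractions \cite{daskalakis2026}.

\section{Background on RL and Memory-Bounded Algorithms}\label{sec:background}
Consider a Markov decision process (MDP) with finite state space $\cS$, finite action space $\cA$, transition matrices $\{P_a\}$, reward function $\cR:\cS\times\cA\to[0,1]$, and discount factor $\gamma$. Put $r=1/(1-\gamma)$. The function $Q^*$ is the unique fixed point of
\[
[\cH Q](s,a)=\cR(s,a)+\gamma\sum_{s'}P_a(s,s')\max_{a'}Q(s',a').
\]
We write $V^*(s)=\max_aQ^*(s,a)$, and $V^\pi$ for the value function of a policy $\pi$. The feature matrix $\Phi$ has rows $\phi(s,a)^\top\in\mathbb{R}^d$ with $\|\phi(s,a)\|_1\leq1$. Its columns are linearly independent and span a subspace $\cW$.

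\begin{assumption}\label{as:MC}
The behavior policy satisfies $\pi_{\min}:=\min_{s,a}\pi_b(a|s)>0$, and the state chain under $\pi_b$ is irreducible and aperiodic.
\end{assumption}

This is the assumption used in \cite{chen2022}. Let $\mu$ be the stationary distribution, let $D(s,a)=\mu(s)\pi_b(a|s)$, and let $\tmix\geq1$ be the mixing time to total variation distance $1/4$. Write $\|Q\|_{q,D}=(\sum_{s,a}D(s,a)|Q(s,a)|^q)^{1/q}$. Viewing $D$ as a diagonal matrix, let $\lambda_{\min}$ be the least eigenvalue of $\Phi^\top D\Phi$. We also use a higher-moment version of $\lambda_{\min}$. Let $p$ be the least positive even integer with $p\geq 2r\log(1/\pi_{\min})$, and set
\[
\lambda_p=\min_{\|v\|_\infty=1}\|\Phi v\|_{p,D}^p .
\]
By Jensen's inequality, $\lambda_p\geq\lambda_{\min}^{p/2}>0$.

An \textit{$(M,N)$-algorithm}, where $M,N\geq1$, has a memory word $W_t\in\{0,1\}^M$ and a random seed $\Omega$ of unlimited length. It starts from a fixed word and a fixed state. At time $t$ it chooses $A_t$ as a function of $(t,W_t,S_t,\Omega)$ and observes $S_{t+1}$. It then sets $W_{t+1}$ to a function of $(t,W_t,S_t,A_t,S_{t+1},\Omega)$. Its output, a function $\hat Q$ and a policy $\hat\pi$, is determined by $(W_N,S_N,\Omega)$. All these maps are arbitrary, and they may depend on everything except the transition matrices. The model therefore includes target networks, truncation, eligibility traces, matrix gains and replay buffers, each charged for the bits it stores.

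\section{Memory Lower Bound and Finite-Sample Guarantees}\label{sec:main}
We state the lower bound first, and then the algorithm that matches it. All proofs are in the Appendix. Throughout, $\kappa=r\log_2|\cA|$.

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $|\cA|\geq2$ be a power of two, let $\gamma\in[1/2,1)$, and suppose that $\kappa\geq\kappa_0$. Then there is a constant $C=C(|\cA|,\gamma)$ such that, for infinitely many $d$ and every $\epsilon\in[2^{-d^{1/40}},1/C]$, there is a finite family of MDPs, sharing their states, initial state, rewards and $d$ features, for which the following hold.
\begin{enumerate}[(1)]
\item In each MDP, $Q^*=\Phi\theta^*$ with $\|\theta^*\|_\infty\leq2r$. The uniform behavior policy satisfies Assumption \ref{as:MC}, with
\[
\tmix\leq33r\qquad\text{and}\qquad\min(\lambda_{\min},\lambda_p)\geq\frac1{Cd}.
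\]
Moreover, $\Prob(S_t=s,A_t=a)\leq C\,D(s,a)$ for every policy and all $t,s,a$.
\item Consider any $(M,N)$-algorithm with
\begin{equation}\label{eq:budget}
M\leq \frac{d^{1/40}}{\epsilon^{2}}\qquad\text{and}\qquad MN\leq \frac{d^{c_0\kappa}}{\epsilon^{2}}.
\end{equation}
On a uniformly random member of the family, with probability at least $9/10$, its output satisfies both
\[
\|\hat Q-Q^*\|_{1,D}>\epsilon\qquad\text{and}\qquad\E_{s\sim\mu}[V^*(s)-V^{\hat\pi}(s)]>\epsilon .
\]
\end{enumerate}
\end{theorem}

Part (1) excludes the familiar sources of hardness: approximation error, slow mixing, poor conditioning and lack of coverage. Part (2) uses average errors, so it also applies to the $\ell_\infty$ error studied in \cite{chen2022}. The output need not lie in $\cW$.

\begin{corollary}\label{cor:poly}
Fix $a,\delta>0$ and any function $f$. There is no algorithm that, on all two-action instances from Theorem \ref{thm:lower}, returns an $\epsilon$-accurate $Q$-function or policy with probability $1/2$ while using
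\[
M\leq f(\gamma)\,d^{a}\epsilon^{-(2-\delta)}\ \text{bits}\qquad\text{and}\qquad N\leq f(\gamma)\,(d/\epsilon)^{a}\ \text{samples}.
\]
\end{corollary}

For example, the corollary covers any method that keeps a fixed number of vectors and $d\times d$ matrices, each entry to polylogarithmically many bits. No such method has a polynomial finite-sample bound whose residual term vanishes whenever $Q^*\in\cW$.

\subsection{Algorithm Design}
For a transition $(s,a,s')$, let $\delta_\theta=\cR(s,a)+\gamma\max_{a'}\phi(s',a')^\top\theta-\phi(s,a)^\top\theta$ be the temporal difference. Ordinary $Q$-learning tries to make $\delta_\theta$ uncorrelated with linear functions of the features. We use their $(p-1)$-th powers instead. With the expectation taken over a stationary transition, define
\[
G(v,\theta)=\E\big[(\phi(s,a)^\top v)^{p-1}\delta_\theta\big].
\]
Algorithm \ref{alg:main} writes $G$ as its value at a target network plus a correction. The correction is small near the target network, so a short buffer estimates it well.

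\begin{algorithm}[h]\caption{$Q$-Learning with Higher-Moment Tests}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Radius $B$, accuracy $\epsilon$, behavior policy $\pi_b$, one of the rules (R), (T), (S)
\STATE $\hat\theta_0=0$, $T=\lceil\log_2(B/\epsilon)\rceil$
\FOR{$t=0,1,\dots,T-1$}
\STATE $\rho_t=2^{-t}B$, $\Theta_t=\{\theta:\|\theta\|_\infty\leq B,\ \|\theta-\hat\theta_t\|_\infty\leq\rho_t\}$
\STATE Store a short segment of the trajectory, and let $\hat F_t(v,\theta)$ be the average of $(\phi(s,a)^\top v)^{p-1}(\delta_\theta-\delta_{\hat\theta_t})$ over it
\STATE Continue the trajectory, and build an estimate $\hat G_t(v)$ of $G(v,\hat\theta_t)$ by the chosen rule
\STATE $\hat\theta_{t+1}\in\arg\min_{\theta\in\Theta_t}\max_{\|v\|_\infty\leq1}|\hat G_t(v)+\hat F_t(v,\theta)|$
\ENDFOR
\STATE {\bfseries Output:} $\hat\theta_T$
\end{algorithmic}
\end{algorithm}

The function $G(\cdot,\hat\theta_t)$ is a polynomial with $d^{p-1}$ coefficients. The three rules estimate it as follows.
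\begin{itemize}
\item[(R)] \textit{Replay.} Store a long segment of the trajectory and use the empirical average.
\item[(T)] \textit{Tensor.} Read the same segment, but store only running sums for the coefficients.
\item[(S)] \textit{Sequential.} Estimate one coefficient at a time from fresh samples. Round it at random to a coarse grid, and store it only if the result is nonzero.
\end{itemize}
The segment lengths and the grid are specified in Appendix \ref{ap:upper}. They require bounds on $\tmix$ and $1/\lambda_p$.

\subsection{Finite-Sample Guarantees}
For $B\geq1$, let $\cE=\min_{\|\theta\|_\infty\leq B}\|\Phi\theta-Q^*\|_\infty$, and put $N_0=\tmix\, d\,r^2/\lambda_p^2$.

\begin{theorem}\label{thm:upper}
Consider any MDP, features and behavior policy satisfying Assumption \ref{as:MC}. Let $0<\epsilon<B$ satisfy $\epsilon\geq80r\cE/\lambda_p$. With probability at least $1-\delta$, Algorithm \ref{alg:main} achieves $\|\Phi\hat\theta_T-Q^*\|_\infty\leq\epsilon+\cE$ with the following resources.
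\[
\begin{array}{c|c|c}
\text{Rule}&\text{Samples }N&\text{Bits }M\\ \hline
\text{(R)}&\tO(N_0B^2\epsilon^{-2})&\tO(|\cA|\,d\,N_0B^2\epsilon^{-2})\\
\text{(T)}&\tO(N_0B^2\epsilon^{-2})&\tO(|\cA|\,d\,N_0+d^{p-1})\\
\text{(S)}&\tO(d^{3p}N_0B^2\epsilon^{-2})&\tO(|\cA|\,d\,N_0)
\end{array}
\]
Here $\tO$ hides fixed powers of $p$ and of $\log(BN_0/(\epsilon\delta))$.
\end{theorem}

To compare the two theorems, fix $|\cA|$ and $\gamma$, and consider any instance satisfying Theorem \ref{thm:lower} (1). Then $\cE=0$ for $B=2r$, $N_0=\mathcal{O}(d^3)$, and $p\leq2\kappa+2$.

Rule (R) uses $\tO(d^3\epsilon^{-2})$ samples and $\tO(d^4\epsilon^{-2})$ bits. The hard instances are therefore statistically easy, and the first threshold in (\ref{eq:budget}) is tight up to a polynomial in $d$ whose degree does not depend on $\kappa$. Rules (T) and (S) both have $MN=\tO(d^{\mathcal{O}(\kappa)}\epsilon^{-2})$, which matches the second threshold. Up to fixed polynomials in $d$ and logarithmic factors, we obtain two conclusions in the range of Theorem \ref{thm:lower}.
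\begin{itemize}
\item The memory needed to learn from $\mathrm{poly}(d)\,\epsilon^{-2}$ samples is $\min\{\epsilon^{-2},d^{\Theta(\kappa)}\}$.
\item With $\mathrm{poly}(d,\log(1/\epsilon))$ bits, the sample complexity is $d^{\Theta(\kappa)}\epsilon^{-2}$ once $\epsilon^{-2}$ exceeds the memory.
\end{itemize}

\begin{remark}
These results concern the growth of exponents. Our proof gives $\kappa_0=2^{48}$ and $c_0=2^{-55}$, so it makes no prediction for problems of practical size. Also, line 7 of Algorithm \ref{alg:main} is a nonconvex problem, and we do not claim that it can be solved efficiently.
\end{remark}

\section{The Reason that $Q$-Learning Needs Memory}\label{sec:reason}

\textbf{Summary.} We hide a vector $x\in\{\pm1\}^n$ in an MDP whose optimal $Q$-function is a polynomial of degree $17$ in $x$. The observations depend on $x$ only through noisy parities of $\Omega(\kappa)$ coordinates. This is possible because each value is the sum of an observed reward and a bootstrapped value, and the maximum in the Bellman equation can make the latter supply all of the low-degree terms. Section \ref{subsec:split} gives the required decomposition, and Section \ref{subsec:MDP} turns it into an MDP. Section \ref{subsec:PBE} shows that linear tests cannot detect $x$, and Section \ref{subsec:memory} extends this to all algorithms with small memory. Section \ref{subsec:moments} explains why tests of degree $\mathcal{O}(\kappa)$ always succeed.

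\subsection{Separating the Reward from the Bootstrapped Value}\label{subsec:split}
Let $b=\log_2|\cA|$ and identify $\cA$ with $\{\pm1\}^b$. Set
\[
L=\lfloor r\rfloor,\qquad m=bL,\qquad k=\lfloor 2^{-42}m\rfloor .
\]
For $\gamma\geq1/2$ and $\kappa\geq2^{48}$, we have $\gamma^L\geq1/4$, $m\geq\kappa/2$, $k\geq32$ and $k\geq2^{-44}\kappa$. For a vector $u$ and an index set $T$, write $u_T=\prod_{l\in T}u_l$. For $u\in\{\pm1\}^m$ and $\tau\in\{\pm1\}$, let $w_\tau(u)$ be the fraction of coordinates equal to $\tau$. Define
\[
Y(u)=\binom m{16}^{-1}\sum_{|T|=16}\ \prod_{l\in T}\frac{1+u_l}2 .
\]
This function has degree $16$, is nondecreasing in each coordinate, and equals $1$ at the all-ones vector.

\begin{lemma}\label{le:split}
There is a decomposition $Y=g+h$ on $\{\pm1\}^m$, and a distribution $\omega$ on $\{\pm1\}\times\{0,\frac1m,\dots,1\}$, such that
\[
h(u)=\sum_{|T|>k}\hat h(T)u_T\qquad\text{and}\qquad g(u)=\frac{\gamma^{L+1}}4\,\E_{(\tau,\vartheta)\sim\omega}\big[(w_\tau(u)-\vartheta)_+\big].
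\]
\end{lemma}

The function $h$ will be paid as a reward. The function $g$ is an average of maxima of two affine functions, so it can be the value of a binary choice. It is also small enough to survive $L+1$ steps of discounting. Note that $h\neq0$, because $g\leq1/4$.

\subsection{The Hard MDPs}\label{subsec:MDP}
Fix $n$ and a scale $\eta\in(0,1/2]$ such that
\[
\beta:=4\eta\gamma^{-L}\sum_T|\hat h(T)|\leq\frac12 .
\]
For each $x\in\{\pm1\}^n$ we define an MDP $\cM_x$, which runs in rounds. A round has an index $i\in[n]$, a sign $\sigma$, and a tuple $j\in[n]^m$. The agent guesses $x_{j_1},\dots,x_{j_m}$, at the rate of $b$ signs per step, and then accepts or declines an offer. There are three kinds of states:
\begin{itemize}
\item the \textit{rest state} $\circ$, which is the initial state;
\item \textit{guess states} $(t,i,j,\sigma,a)$, where $0\leq t<L$ and $a\in\{\pm1\}^{tb}$ lists the guesses so far;
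\item \textit{offer states} $(i,j,\sigma,a,\tau,\vartheta,z)$, where $a\in\{\pm1\}^m$, $(\tau,\vartheta)$ is in the support of $\omega$, and $z\in\{\pm1\}$.
\end{itemize}
To \textit{start a round at $(i,\sigma)$} means to move to the guess state with $t=0$, this index and sign, and a fresh uniform tuple $j$. We use the abbreviations
\[
\xi=\mathbb{I}\{x_i=\sigma\}=\frac{1+\sigma x_i}2,\qquad
u_l=\begin{cases}a_lx_{j_l}&\text{if the guess $a_l$ has been made,}\\1&\text{otherwise.}\end{cases}
\]
For a guess state together with an action, the guesses include those in the action. The transitions and rewards are as follows.

\textit{Rest.} The reward is $\frac12-\frac{\gamma(1-\gamma)\eta}2$. With probability $\gamma$ the chain stays at $\circ$. Otherwise it starts a round at a uniform $(i,\sigma)$.

\textit{Guess.} The reward is $\frac12$, and the action is appended to $a$. If $t<L-1$, then $t$ increases by one. If $t=L-1$, the chain moves to an offer state, drawing $(\tau,\vartheta)\sim\omega$ and, independently, a sign $z$ with
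\begin{equation}\label{eq:z}
\E[z]=4\eta\gamma^{-L}\,\xi\,h(u).
\end{equation}

\textit{Offer.} The first sign of the action means accept or decline. Accepting pays $\frac12+\frac z4-\frac{\gamma\eta}4(1+\vartheta)$. The chain then moves to $\circ$ with probability $\frac12$, starts a round at $(i,\sigma)$ with probability $\frac14$, and starts a round at $(j_l,\tau a_l)$ with probability $\frac1{4m}$ for each $l\in[m]$. Declining pays $\frac12+\frac z4-\frac{\gamma\eta}4$. Its transition is the same, except that the sign of a new round is drawn uniformly.

All rewards lie in $[0,1]$, and $|\E[z]|\leq\beta$. The vector $x$ enters only through (\ref{eq:z}).

\begin{proposition}\label{prop:Q}
The optimal $Q$-function $Q^*_x$ of $\cM_x$ is given by
\[
Q^*_x-\frac r2=\begin{cases}
0&\text{at the rest state,}\\
\eta\gamma^{-t}\,\xi\,Y(u)&\text{at a guess state with counter $t$,}\\
\frac z4&\text{for declining,}\\
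\frac z4+\frac{\gamma\eta}4\big(\xi-1+w_\tau(u)-\vartheta\big)&\text{for accepting.}
\end{cases}
\]
\end{proposition}

Each entry has degree at most $17$ in $x$. Write $Q_x^*(s,a)=\sum_{J\subseteq[n],|J|\leq17}q_J(s,a)x_J$, and define
\begin{equation}\label{eq:features}
\phi_\emptyset=\frac{q_\emptyset}{2r},\qquad\phi_J=\frac{q_J}{8\eta}\ \ (J\neq\emptyset),\qquad d=\sum_{q\leq17}\binom nq .
\end{equation}
These features do not depend on $x$. The degree $17$ is an absolute constant, whereas the degree of the terms of $h$ grows in proportion to $\kappa$.

\begin{proposition}\label{prop:regular}
For all sufficiently large $n$, every $\cM_x$ with the features (\ref{eq:features}) satisfies Theorem \ref{thm:lower} (1), with a constant $C$ that does not depend on $n$, $x$ or $\eta$.
\end{proposition}

\subsection{Insufficiency of the Projected Bellman Equation}\label{subsec:PBE}
Let $\mathrm{Proj}_{\cW}$ be the projection onto $\cW$ in $\|\cdot\|_{2,D}$, and let $\lceil\cdot\rceil$ denote entrywise truncation to $[-r,r]$. The algorithm of \cite{chen2022} is a stochastic fixed-point iteration for $Q=\lceil\mathrm{Proj}_{\cW}\cH Q\rceil$.

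\begin{proposition}\label{prop:PBE}
In $\cM_x$ with the uniform behavior policy, each of the $2^n$ distinct functions $Q^*_{x'}$, $x'\in\{\pm1\}^n$, satisfies both $Q=\mathrm{Proj}_{\cW}\cH Q$ and $Q=\lceil\mathrm{Proj}_{\cW}\cH Q\rceil$.
\end{proposition}

Thus every guess $x'$ confirms itself. A target network built from $x'$ produces regression targets whose least-squares fit is that same network. The evidence against $x'$ is orthogonal to the features.

\subsection{Insufficiency of Small Memory}\label{subsec:memory}
An arbitrary algorithm could look for this evidence by other means. We will show that its interaction with $\cM_x$ can be simulated by reading one noisy parity of $x$ per round. The next lemma bounds what can be learned from such a stream.

Fix sets $\alpha_1,\dots,\alpha_N\subseteq[n]$. For $I\subseteq[N]$, let $\alpha_I$ be the symmetric difference of the sets $\alpha_\nu$ with $\nu\in I$. Call the sequence \textit{$(K,\Lambda)$-spread} if, for every $q\leq K$ and every $\alpha\subseteq[n]$, at most $\Lambda^q$ sets $I$ of size $q$ have $\alpha_I=\alpha$. Under $\Prob_x$, let $\zeta_1,\dots,\zeta_N$ be independent signs with means $\beta x_{\alpha_\nu}$. An \textit{$M$-bit program} is a sequence of words $U_\nu\in\{0,1\}^M$ in which $U_0$ is fixed and $U_\nu$ is a function of $(\nu,U_{\nu-1},\zeta_\nu)$.

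\begin{lemma}\label{le:memory}
Suppose that the sequence is $(K,\Lambda)$-spread, where $K\geq1$ and $4\beta^2\Lambda\leq1$. Let $E_x\subseteq\{0,1\}^M$ be sets such that each word belongs to $E_x$ for at most a fraction $p_0$ of the vectors $x$. Then every $M$-bit program satisfies
\[
2^{-n}\sum_x\Prob_x(U_N\in E_x)\leq2^{4\beta^2\Lambda M}\big(2\sqrt{p_0}+N2^{-K}\big).
\]
\end{lemma}

The parities generated by $\cM_x$ are spread with $K$ of order $\sqrt n$ and $\Lambda=\max(1,Nn^{-k/32})$, and $\beta$ is of order $\epsilon$. The two terms in this maximum give the two conditions in (\ref{eq:budget}).

\subsection{Recovering $Q^*$ from Higher Moments}\label{subsec:moments}
Our construction hides $x$ from polynomial tests of degree up to a constant multiple of $\kappa$. No construction can do substantially better. The reason is that the contraction of $\cH$ in $\ell_\infty$ already takes effect in the weighted $\ell_p$ norm.

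\begin{lemma}\label{le:drift}
Under Assumption \ref{as:MC}, let $\theta\neq\theta'$ and $v=(\theta'-\theta)/\|\theta'-\theta\|_\infty$. Then
\[
G(v,\theta)-G(v,\theta')\geq\frac{\lambda_p}{3r}\|\theta-\theta'\|_\infty .
\]
\end{lemma}

With exponent $2$ in place of $p$, this would be a negative drift condition of the kind assumed in \cite{melo2008}. With our choice of $p$ it holds for every MDP. The cost is that $G(\cdot,\theta)$ has $d^{p-1}$ coefficients. An algorithm can store them, estimate them one at a time, or keep the data from which they are computed. Theorem \ref{thm:lower} shows that one of these three costs must be paid.

\section{Conclusion and Future Work}
When the features represent only $Q^*$, the memory needed for sample-efficient $Q$-learning grows like $\epsilon^{-2}$ until it reaches $d^{\Theta(\log|\cA|/(1-\gamma))}$. This holds even with two actions and fast mixing. Target networks and truncation can keep the iterates stable, but they cannot take the place of a large memory such as a replay buffer.

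We leave three questions open. The first is the sharp constant in the exponent, and in particular the smallest discount factor at which linear memory fails. The second is the regime $\gamma<1/2$, which Theorem \ref{thm:lower} does not address. The third is to find useful conditions, weaker than closure under the Bellman operator, under which linear memory suffices.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{ap:lower}
We use the family $\{\cM_x\}$, for which part (1) is Proposition \ref{prop:regular}. The results of Section \ref{sec:reason} are proved in Appendix \ref{ap:technical}, which does not rely on this appendix. Here $C$ denotes constants that depend only on $|\cA|$ and $\gamma$, and $n$ is sufficiently large in terms of these two parameters. In particular, $n^{17}/C\leq d\leq n^{17}$. We write $\E_x$ for the average over uniform $x$.

\subsection{Reduction to Noisy Parities}\label{ap:reduction}
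The timing of the rounds, their indices $(i,j)$ and their pairs $(\tau,\vartheta)$ depend neither on $x$ nor on the actions. Draw them in advance for $N$ rounds. Also draw in advance the uniform signs that are used after resting or declining, and the seed of the algorithm. Finally, for each round $\nu$, draw an independent label $(\iota,T)$, where $\iota$ is uniform on $\{0,1\}$ and, independently, $T$ has probability proportional to $|\hat h(T)|$. Call all of this the \textit{schedule}. It is independent of $x$.

For round $\nu$, define $\alpha_\nu\subseteq[n]$ by the identity $x_{\alpha_\nu}=x_i^\iota\prod_{l\in T}x_{j_l}$. This set is determined by the schedule. Given a sign $\zeta_\nu$ of mean $\beta x_{\alpha_\nu}$, put
\[
z=\mathrm{sign}(\hat h(T))\,\sigma^\iota a_T\,\zeta_\nu .
\]
The label is independent of everything that precedes this step and is used nowhere else. Averaging over it gives
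\[
\E[z]=\frac{\beta}{\sum_T|\hat h(T)|}\cdot\frac{1+\sigma x_i}2\sum_T\hat h(T)u_T=4\eta\gamma^{-L}\xi\,h(u).
\]
Hence this procedure reproduces the law of the interaction with $\cM_x$ exactly.

Fix the schedule. Let $U_\nu$ consist of the algorithm's memory and the triple $(\sigma,a,z)$ on arrival at the $\nu$-th offer state. If that arrival is after time $N$, put $U_\nu=U_{\nu-1}$. Then $U_\nu$ is a function of $(\nu,U_{\nu-1},\zeta_\nu)$. The steps after the last arrival use no further sign $\zeta_\nu$, so the output is a function of $U_N$. We have obtained a program with $M'=M+m+2\leq CM$ bits.

\subsection{The Parities Are Spread}
Let $K=\lfloor\sqrt n/(2k)\rfloor$ and $\Lambda=\max(1,Nn^{-k/32})$.

\begin{lemma}\label{le:spread}
With probability at least $1-4n^{-2}$ over the schedule, $(\alpha_\nu)$ is $(K,\Lambda)$-spread.
\end{lemma}
\begin{proof}
Fix $I$ with $1\leq|I|\leq2K$. Each round passes at most one entry of its tuple $j$ to the next round, and the position of that entry is chosen independently of the tuple. Condition on the timing, the labels, the indices drawn at $\circ$, the choices of which index is passed on, and the values of the passed entries. This determines the index $i$ of every round. The remaining entries of the tuples are independent and uniform, and each label $T$ contains at least $k$ of their positions.

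Let $\bar x=\frac1n\sum_ix_i$. For fixed $x$, the conditional mean of $x_{\alpha_I}$ therefore has absolute value at most $|\bar x|^{k|I|}$. By Khintchine's inequality and $k|I|\leq\sqrt n$,
\begin{equation}\label{eq:null}
\Prob(\alpha_I=\emptyset)=\E_x\E[x_{\alpha_I}]\leq\E_x|\bar x|^{k|I|}\leq\Big(\frac{k|I|}n\Big)^{k|I|/2}\leq n^{-k|I|/4}.
\end{equation}

Suppose first that $N\leq n^{k/8}$. The probability that some such $I$ has $\alpha_I=\emptyset$ is at most $\sum_{q\geq1}(Nn^{-k/4})^q\leq2n^{-k/8}$. Outside this event, the sets $\alpha_I$ with $|I|\leq K$ are distinct, so the sequence is $(K,1)$-spread.

Now suppose that $N>n^{k/8}$. For $1\leq q\leq K$, let $Z_q$ count the ordered pairs $(I,I')$ of $q$-sets with $\alpha_I=\alpha_{I'}$. At most $N^{q+s}$ pairs have $|I\setminus I'|=s$. Applying (\ref{eq:null}) to the symmetric difference of $I$ and $I'$ gives
\[
\E[Z_q]\leq\sum_{s=0}^qN^{q+s}n^{-ks/2}\leq(N+N^2n^{-k/2})^q\leq(2N^2n^{-k/8})^q .
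\]
If more than $\Lambda^q$ of the $q$-sets share a value, then $Z_q>\Lambda^{2q}$. By Markov's inequality this has probability at most $(2n^{-k/16})^q$. Summing over $q$ and using $k\geq32$ finishes the proof.
\end{proof}

\subsection{A Fixed Output Is Rarely Accurate}

\begin{lemma}\label{le:output}
There is a constant $C_1=C_1(|\cA|,\gamma)$ such that, for $\eta=C_1\epsilon$, every fixed pair $(\hat Q,\hat\pi)$ has both errors in Theorem \ref{thm:lower} (2) larger than $\epsilon$ for all but a fraction $2e^{-n/C}$ of the vectors $x$.
\end{lemma}
\begin{proof}
Let $\cS_0$ be the set of guess states with $t=0$ and with $i,j_1,\dots,j_m$ distinct. For $s$ uniform on $\cS_0$, define
\[
F_1(x)=\E_{s,\,a\sim\pi_b}|\hat Q(s,a)-Q_x^*(s,a)|,\qquad
F_2(x)=\E_{s,\,a\sim\hat\pi}[V_x^*(s)-Q_x^*(s,a)].
\]
By (\ref{eq:Dlower}) below, $\mu(s)\geq1/(C|\cS_0|)$ on $\cS_0$. Also $V^{\hat\pi}(s)\leq\E_{a\sim\hat\pi}Q_x^*(s,a)$. So the two errors are at least $F_1(x)/C$ and $F_2(x)/C$.

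Fix $s\in\cS_0$ and an action, and let $x$ be uniform. By Proposition \ref{prop:Q}, $Q_x^*(s,a)-r/2$ equals $0$ with probability at least $1/2$, and equals $\eta$ with probability at least $2^{-b-1}$. Hence $\E_xF_1\geq2^{-b-1}\eta$. With probability $1/4$ we have $\xi=1$ and $u_1=-1$. In that case $Y(u)\leq1-16/m$, while $V_x^*(s)=r/2+\eta$. Hence $\E_xF_2\geq4\eta/m$.

One coordinate of $x$ affects a fraction $(m+1)/n$ of the states in $\cS_0$. Flipping it therefore changes $F_1$ and $F_2$ by at most $\eta(m+1)/n$. By McDiarmid's inequality, each of them falls below half its mean with probability at most $e^{-n/C}$. Otherwise both errors are at least $\eta/C$. None of these constants depends on $\eta$, so a large enough $C_1$ works.
\end{proof}

\subsection{Putting Together}
Set $\eta=C_1\epsilon$. The requirements $\eta\leq1/2$ and $\beta\leq1/2$ hold for $\epsilon\leq1/C$, and $\beta\leq C\epsilon$. Take $c_0=2^{-55}$, so that $d^{c_0\kappa}\leq n^{k/64}$. The budget (\ref{eq:budget}) gives
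\[
\beta^2M'\leq Cn^{17/40}\qquad\text{and}\qquad\beta^2M'Nn^{-k/32}\leq Cn^{-k/64}.
\]
For large $n$ it follows that $4\beta^2\Lambda\leq1$ and $4\beta^2\Lambda M'\leq Cn^{17/40}$. Since $\epsilon\geq2^{-d^{1/40}}$, we also have $N\leq n^{k/64}\epsilon^{-2}\leq2^{3n^{17/40}}$.

Fix a schedule whose parities are spread. Let $E_x$ be the set of final words for which at least one of the two errors in $\cM_x$ is at most $\epsilon$. By Lemma \ref{le:output}, Lemma \ref{le:memory} applies with $p_0=2e^{-n/C}$. Adding the failure probability in Lemma \ref{le:spread}, the probability of such an output is at most
\[
4n^{-2}+2^{Cn^{17/40}}\Big(3e^{-n/(2C)}+2^{3n^{17/40}-K}\Big).
\]
Since $K$ is of order $\sqrt n$, this tends to zero as $n\to\infty$, uniformly over $\epsilon$ and over the algorithm. This proves Theorem \ref{thm:lower}. \qed

\subsection{Proof of Corollary \ref{cor:poly}}
Take two actions and choose $\gamma$ so that $\kappa\geq\kappa_0$ and $c_0\kappa>a+a^2/\delta$. Let $\epsilon=d^{-a/\delta}$. Then $M\leq f(\gamma)\epsilon^{-2}$ and $N\leq f(\gamma)d^{a+a^2/\delta}$. For large $d$, this $\epsilon$ lies in the range of Theorem \ref{thm:lower} and (\ref{eq:budget}) holds. \qed

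\section{Proof of Theorem \ref{thm:upper}}\label{ap:upper}
Let $\theta^\circ$ attain the minimum defining $\cE$, and put $\chi=\lambda_p/(40r)\leq1/40$. For $t<T$ we have $\rho_t>\epsilon$, and hence $2\cE\leq\chi\rho_t$. In this appendix $c$ and $C$ are absolute constants, and $v$ ranges over $[-1,1]^d$, so that $|\phi(s,a)^\top v|\leq1$.

\subsection{Analysis of the Outer-Loop}
We show by induction that $\|\hat\theta_t-\theta^\circ\|_\infty\leq\rho_t$, which is true for $t=0$. Assume it for $t$, so that $\theta^\circ\in\Theta_t$. Suppose also that
\begin{equation}\label{eq:accurate}
|\hat G_t(v)+\hat F_t(v,\theta)-G(v,\theta)|\leq2\chi\rho_t\qquad\text{for all $v$ and all }\theta\in\Theta_t .
\end{equation}
We have $|G(v,\theta^\circ)|\leq\|\cH\Phi\theta^\circ-\Phi\theta^\circ\|_\infty\leq2\cE\leq\chi\rho_t$. Line 7 of the algorithm then gives $|G(v,\hat\theta_{t+1})|\leq5\chi\rho_t$ for all $v$. By Lemma \ref{le:drift},
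\[
\|\hat\theta_{t+1}-\theta^\circ\|_\infty\leq\frac{3r}{\lambda_p}\cdot6\chi\rho_t=0.45\,\rho_t .
\]
Rounding $\hat\theta_{t+1}$ toward zero to precision $\epsilon/20$ keeps the distance below $\rho_{t+1}$. At the end, $\|\Phi\hat\theta_T-Q^*\|_\infty\leq\rho_T+\cE\leq\epsilon+\cE$. It remains to ensure (\ref{eq:accurate}) with conditional probability at least $1-\delta/T$ in each iteration.

\subsection{Analysis of the Estimates}
We use the following consequence of McDiarmid's inequality for Markov chains \cite{paulin2015}. Let $f$ be a function of a transition with $|f|\leq1$, and let $s,\delta'\in(0,1)$. From any initial state, the average of $f$ over $C\tmix s^{-2}\log(2/\delta')$ consecutive transitions is within $s$ of its stationary mean with probability at least $1-\delta'$.

Write $\rho=\rho_t$ and $\ell=d\log(CpBT/(\chi\epsilon\delta))$. The nets used below have at most $e^{C\ell}$ points.

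\textit{The correction.} We have $|\delta_\theta-\delta_{\theta'}|\leq2\|\theta-\theta'\|_\infty$. So on $\Theta_t$ the function $(\phi^\top v)^{p-1}(\delta_\theta-\delta_{\hat\theta_t})$ is bounded by $2\rho$. In the maximum norm it is $2p\rho$-Lipschitz in $v$ and $2$-Lipschitz in $\theta$. A union bound over a net shows that a segment of $C\tmix\ell/\chi^2=\tO(N_0)$ transitions estimates its mean uniformly to within $\chi\rho/2$. Each stored transition takes $(|\cA|+1)d+1$ numbers.

\textit{Rules (R) and (T).} Since $|\delta_{\hat\theta_t}|\leq3B$, the same argument shows that $C\tmix\ell B^2/(\chi\rho)^2$ transitions give $\sup_v|\hat G_t(v)-G(v,\hat\theta_t)|\leq\chi\rho/2$. Rule (R) stores these transitions. Rule (T) stores the $d^{p-1}$ coefficients of the same empirical polynomial.

\textit{Rule (S).} For $I\in[d]^{p-1}$ write $v_I=v_{I_1}\cdots v_{I_{p-1}}$, and define $\phi_I$ in the same way. Then $G(v,\hat\theta_t)=\sum_Ig_Iv_I$ with $g_I=\E[\phi_I\delta_{\hat\theta_t}]$. Condition on $(s,a)$ and use $\sum_I|\phi_I|=\|\phi\|_1^{p-1}\leq1$ to obtain
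\[
\sum_I|g_I|\leq\|\cH\Phi\hat\theta_t-\Phi\hat\theta_t\|_\infty\leq2(\rho+\cE)\leq3\rho .
\]
Estimate the coefficients in turn, each to accuracy $\chi\rho/(10d^{p-1})$. This takes $\tO(d^{3p}\tmix B^2/(\chi\rho)^2)$ transitions in total. The estimates satisfy $\sum_I|\hat g_I-g_I|\leq\chi\rho/10$ and $\sum_I|\hat g_I|\leq4\rho$.

Let $\Delta=\chi^2\rho/(C\ell)$. Round each $\hat g_I$, independently and without bias, to one of the two adjacent multiples of $\Delta$. Call the result $\tilde g_I$, and set $\hat G_t(v)=\sum_I\tilde g_Iv_I$. Given the estimates, the errors $\tilde g_I-\hat g_I$ are independent, centered and bounded by $\Delta$. Their variances are at most $\Delta|\hat g_I|$, which sum to at most $4\rho\Delta$. For fixed weights $y_I\in[-1,1]$, Bernstein's inequality gives
\[
\Prob\Big(\Big|\sum_Iy_I(\tilde g_I-\hat g_I)\Big|>\frac{\chi\rho}{10}\Big)\leq2e^{-c\chi^2\rho/\Delta}.
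\]
Rounding never reverses a sign. So the choice $y_I=\mathrm{sign}(\hat g_I)$ yields $\sum_I|\tilde g_I|\leq5\rho$, and at most $5\rho/\Delta=\tO(d/\chi^2)$ coefficients are stored. The algorithm halts if the list exceeds this length. Next take $y_I=v_I$, for $v$ in a net of mesh $\chi/(100p)$. The polynomial $\sum_I(\tilde g_I-\hat g_I)v_I$ is $9p\rho$-Lipschitz, so $\sup_v|\hat G_t(v)-G(v,\hat\theta_t)|\leq\chi\rho/2$.

\subsection{Putting Together}
Under each rule the two estimation errors add up to at most $\chi\rho_t$. Keep every stored number and index to $\mathcal{O}(p\log(2d)+\log(NB/(\chi\epsilon)))$ bits. This changes $\hat G_t+\hat F_t$ by at most a further $\chi\rho_t$, so (\ref{eq:accurate}) holds. Memory is reused across iterations, and $\sum_{t<T}\rho_t^{-2}\leq2\epsilon^{-2}$. This gives the table in Theorem \ref{thm:upper}. \qed

\section{Proof of All Technical Results in Section \ref{sec:reason}}\label{ap:technical}

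\subsection{Proof of Lemma \ref{le:split}}
Let $e_q(u)=\sum_{|T|=q}u_T$. Expanding the products in $Y$ gives
\[
Y=\sum_{q=0}^{16}c_qe_q,\qquad c_q=2^{-16}\binom{16}q\Big/\binom mq\leq2^{-16}\Big(\frac{16}m\Big)^q .
\]
We keep the terms with $q\leq2$. We replace the others by a function with the same low-degree part and much smaller curvature. Such moment matching is familiar from statistical query lower bounds \cite{diakonikolas2017}. We regard a symmetric function of $u$ as a function of the number $w$ of coordinates equal to $1$, and write $\nabla^2f(w)=f(w+1)-2f(w)+f(w-1)$.

\textit{Step 1: a coefficient bound.} Let $P$ have degree at most $k$ on $\{\pm1\}^{m-2}$, with $\E|P|\leq1$ under the uniform measure. We claim that
\begin{equation}\label{eq:coef}
|\E[Pe_s]|\leq4\big(3\sqrt{km}\big)^s\qquad\text{for all }s.
\end{equation}
Consider the polynomial
\[
R(t)=\E\Big[P(u)\prod_l(1+\mathrm{i}tu_l)\Big]=\sum_{s\leq k}\E[Pe_s](\mathrm{i}t)^s .
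\]
For real $t$ we have $|R(t)|\leq e^{mt^2/2}$. Put $t_0=\sqrt{2k/m}$. Then $R(t)(1-t^2/t_0^2)^k$ has degree at most $3k$ and is bounded by $1$ on $[-t_0,t_0]$.

Bernstein's lemma states that a polynomial of degree $q$ bounded by $1$ on $[-1,1]$ is bounded by $(|t|+\sqrt{1+|t|^2})^q\leq e^{q|t|}$ at every complex $t$. Hence, on the circle $|t|=t_0/(3k)$,
\[
|R(t)|\leq e\,\big(1-(3k)^{-2}\big)^{-k}\leq4 .
\]
Cauchy's estimate now gives (\ref{eq:coef}), since $3k/t_0\leq3\sqrt{km}$.

\textit{Step 2: the replacement.} Consider the functional $P\mapsto\sum_{q=3}^{16}c_q\E[Pe_{q-2}]$ on polynomials of degree at most $k$, with the $L^1$ norm. We have $48\sqrt{k/m}\leq2^{-15}$. By (\ref{eq:coef}), the norm of the functional is at most
\[
2^{-16}\cdot\frac{1024}{m^2}\sum_{s\geq1}\big(48\sqrt{k/m}\big)^s\leq\frac{2^{-16}}{16m^2}.
\]
By the Hahn--Banach theorem, it is represented by a function $f$ on $\{\pm1\}^{m-2}$ with $\|f\|_\infty\leq2^{-16}/(16m^2)$. Averaging over permutations of the coordinates, we may write $f=\sum_sf_se_s$. Then $f_s=c_{s+2}$ for $1\leq s\leq14$, and $f_s=0$ for all other $s\leq k$.

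On $\{\pm1\}^m$, define
\[
\psi=\sum_sf_se_{s+2},\qquad g=c_0+c_1e_1+c_2e_2+\psi,\qquad h=Y-g.
\]
Then $h$ has no terms of degree at most $k$. The coefficient of $u_1u_2$ in $\psi$ is $f(u_3,\dots,u_m)$, so $\nabla^2\psi$ takes the values of $4f$. The coefficient of $u_1$ in $\psi$ has mean zero, so zero lies between the least and the greatest first difference of $\psi$. The function $\psi$ also has mean zero. Summing differences twice, we get
\[
|\nabla^2\psi|\leq\frac{2^{-16}}{4m^2}\qquad\text{and}\qquad|\psi|\leq\frac{2^{-16}}4 .
\]

\textit{Step 3: the shape of $g$.} With $y=2w/m-1$,
\[
2^{16}(g-\psi)=1+16y+120\,\frac{my^2-1}{m-1}.
\]
The right side is at least $\frac7{15}-\frac{120}{m-1}>\frac14$. It is at least $105$ at $y=\pm1$, and its second difference in $w$ is $\frac{960}{m(m-1)}$. Therefore
\[
g\geq0\qquad\text{and}\qquad0\leq\nabla^2g\leq\frac{961\cdot2^{-16}}{m(m-1)}.
\]
Since $\min g\leq\E g=2^{-16}$, the minimum is attained at some $w_0$ with $0<w_0<m$.

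By convexity, $g(w)-g(w_0)$ is a nonnegative combination of the functions $(w-w')_+$ with $w'\geq w_0$ and $(w'-w)_+$ with $w'\leq w_0$. Its coefficients sum to $\sum_{w=1}^{m-1}\nabla^2g(w)$. Each of these functions has the form $m(w_\tau(u)-\vartheta)_+$ with $\vartheta\in\{0,\frac1m,\dots,1\}$. The constant $g(w_0)$ equals $g(w_0)\big((w_{+1}(u))_++(w_{-1}(u))_+\big)$.

Thus $g$ is a nonnegative combination of the functions $(w_\tau(u)-\vartheta)_+$, with total weight at most $963\cdot2^{-16}<1/32\leq\gamma^{L+1}/4$. Put the remaining weight on $\vartheta=1$, where the function vanishes, and normalize to obtain $\omega$. \qed

\subsection{Proof of Proposition \ref{prop:Q}}
Subtract $1/2$ from all rewards, which subtracts $r/2$ from all values. It suffices to check that the stated function solves the Bellman equation.

We first maximize it over actions. At a guess state, $\xi\geq0$ and $Y$ is nondecreasing, so guessing correctly is optimal. The value is $\eta\gamma^{-t}\xi Y(u)$, where $u$ includes only the earlier guesses. In particular, starting a round at $(i,\sigma)$ has value $\eta\mathbb{I}\{x_i=\sigma\}$, which averages to $\eta/2$ over a uniform sign. At an offer state, $w_\tau(u)-\vartheta\leq1$ and $\xi\in\{0,1\}$, so the value is
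\begin{equation}\label{eq:offer}
\frac z4+\frac{\gamma\eta}4\,\xi\,(w_\tau(u)-\vartheta)_+ .
\end{equation}

We now compute the Bellman backup in each case.
\begin{itemize}
\item At rest it is $-\frac{\gamma(1-\gamma)\eta}2+\gamma(1-\gamma)\frac\eta2=0$.
\item At a guess state with $t<L-1$ it is $\gamma\cdot\eta\gamma^{-(t+1)}\xi Y(u)$.
\item At $t=L-1$, equations (\ref{eq:z}) and (\ref{eq:offer}) and Lemma \ref{le:split} give
\[
\frac\gamma4\E[z]+\frac{\gamma^2\eta}4\,\xi\,\E_\omega(w_\tau(u)-\vartheta)_+=\eta\gamma^{1-L}\xi\,\big(h(u)+g(u)\big)=\eta\gamma^{1-L}\xi Y(u).
\]
\item For accepting it is $\frac z4-\frac{\gamma\eta}4(1+\vartheta)+\frac{\gamma\eta}4\big(\xi+w_\tau(u)\big)$, because $x_{j_l}=\tau a_l$ exactly when $u_l=\tau$.
\item For declining it is $\frac z4-\frac{\gamma\eta}4+\frac\gamma2\cdot\frac\eta2=\frac z4$.
\end{itemize}
Each backup agrees with the stated function. \qed

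\subsection{Proof of Proposition \ref{prop:regular}}
\textit{Realizability.} As polynomials in $x$, both $\xi$ and $Y(u)$ have coefficients whose absolute values sum to at most $1$. Multiplying them and using $x_i^2=1$ preserves this bound. Since $\gamma^{-t}\leq4$, we get $\sum_{J\neq\emptyset}|q_J|\leq4\eta$ at guess states. The same bound is clear at the other states. Also $q_\emptyset=\E_xQ_x^*\in[0,r]$. Hence $\|\phi\|_1\leq1$, and $Q_x^*=\Phi\theta^*$ with $\theta^*_\emptyset=2r$ and $\theta^*_J=8\eta x_J$. Finally, $8\eta\leq4\leq2r$.

\textit{Mixing.} Under the uniform policy every state can be reached from $\circ$, and $\circ$ has a self-loop. From any state, the chain is at $\circ$ after exactly $L+1$ steps with probability at least $\gamma^{L+1}/2\geq1/16$. So Assumption \ref{as:MC} holds, $\mu(\circ)\geq1/16$, and $\tmix\leq22(L+1)\leq33r$.

\textit{Concentrability.} Follow the direct path from $\circ$ to a state $s\neq\circ$. The indices $(i,j)$ have probability $n^{-(m+1)}$. All other choices along the path, including $z$, have probabilities bounded below in terms of $|\cA|$ and $\gamma$. Therefore
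\begin{equation}\label{eq:Dlower}
D(s,a)\geq C^{-1}n^{-(m+1)}\qquad\text{for all $s\neq\circ$ and all }a .
\end{equation}
Under any policy and at any time, $(i,j)$ is uniform on $[n]^{m+1}$ given that the state is not $\circ$. So $\Prob(S_t=s,A_t=a)\leq n^{-(m+1)}\leq CD(s,a)$. At the rest state, $D(\circ,a)\geq1/(16|\cA|)$.

\textit{Conditioning.} Fix distinct $i,j_1,\dots,j_m$, and consider the state-action pairs with these indices and $t=L-1$. They are indexed by $(\sigma,a)\in\{\pm1\}^{m+1}$. On them, $\phi_\emptyset\geq1/4$ is constant and
\[
\phi^\top v=\phi_\emptyset v_\emptyset+\frac{\gamma^{1-L}}{16}\sum_{\substack{\iota\in\{0,1\},\ |T|\leq16\\(\iota,T)\neq(0,\emptyset)}}c_{|T|}\,\sigma^\iota a_T\,v_{J(\iota,T)} .
\]
Here $J(\iota,T)$ consists of the $j_l$ with $l\in T$, together with $i$ if $\iota=1$, and the $c_q>0$ are the coefficients of $Y$ from the proof of Lemma \ref{le:split}. By Parseval's identity, the average of $(\phi^\top v)^2$ over $(\sigma,a)$ is at least $C^{-1}\sum_{\iota,T}v_{J(\iota,T)}^2$, where the sum includes $v_\emptyset^2$.

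For large $n$, each $J$ with $|J|\leq17$ occurs in this sum for at least a fraction $n^{-17}/2$ of all $(i,j)\in[n]^{m+1}$. Indeed, it suffices that the first $|J|$ indices list $J$ and that all indices are distinct. With (\ref{eq:Dlower}) and $d\geq n^{17}/C$, this gives $\|\Phi v\|_{2,D}^2\geq\|v\|_2^2/(Cd)$. In particular, the features are linearly independent.

If $\|v\|_\infty=1$, choose $J$ with $|v_J|=1$. On the same fraction of the indices, Jensen's inequality bounds the average of $(\phi^\top v)^p$ from below by $C^{-p/2}$. Since $p$ depends only on $|\cA|$ and $\gamma$, we get $\lambda_p\geq1/(Cd)$ after enlarging $C$. \qed

\subsection{Proof of Proposition \ref{prop:PBE}}
Let $\cH_x$ be the Bellman operator of $\cM_x$. Then $\cH_xQ^*_{x'}-Q^*_{x'}=\cH_xQ^*_{x'}-\cH_{x'}Q^*_{x'}$, which vanishes except at guess states with $t=L-1$. There, by (\ref{eq:z}) and (\ref{eq:offer}), it equals
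\[
\eta\gamma^{1-L}\big(\xi h(u)-\xi'h(u')\big),
\]
where $\xi'$ and $u'$ are computed from $x'$. Fix $(i,j,\sigma)$. Under $D$, the guesses $a\in\{\pm1\}^m$ are then uniform. The display has only terms of degree greater than $k$ in $a$, whereas every feature has degree at most $16<k$ in $a$. Hence $\Phi^\top D(\cH_xQ^*_{x'}-Q^*_{x'})=0$, which is the first equation.

Truncation has no effect because $0\leq Q^*_{x'}\leq r$. The solutions are distinct because the values at the start of a round determine $x'$. \qed

\subsection{Proof of Lemma \ref{le:memory}}
Let $\E_0$ denote expectation under uniform signs $\zeta$, and let $\E_x$ denote the average over uniform $x$. Put $\Gamma=2^{4\beta^2\Lambda M}$.

\textit{Step 1: one degree at a time.} Let $U\in\{0,1\}^M$ be any function of $\zeta$. Let $\mathcal{I}$ be any family of $q$-subsets of $[N]$, where $q\leq K$. We claim that
\begin{equation}\label{eq:level}
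\E_x\E_0\Big[\Big(\beta^q\sum_{I\in\mathcal{I}}x_{\alpha_I}\E_0[\zeta_I\mid U]\Big)^2\Big]\leq4^{-q}\,\Gamma^2 .
\end{equation}
We use the hypercontractive inequality \cite[Chapter 9]{odonnell2014}: a polynomial $f$ of degree $q$ in uniform signs satisfies $\|f\|_\varrho\leq(\varrho-1)^{q/2}\|f\|_2$ for every $\varrho\geq2$.

Fix a word $w$ of probability $\pi_w>0$. Let $f_I=\E_0[\zeta_I\mid U=w]$ and $f=\sum_{I\in\mathcal{I}}f_I\zeta_I$. By H\"older's inequality,
\[
\|f\|_2^2=\E_0[f\mid U=w]\leq\pi_w^{-1/\varrho}\|f\|_\varrho\leq\pi_w^{-1/\varrho}(\varrho-1)^{q/2}\|f\|_2 .
\]
Thus $\sum_If_I^2\leq\pi_w^{-2/\varrho}(\varrho-1)^q$. The spread property and the Cauchy--Schwarz inequality give
\[
\E_x\Big(\sum_If_Ix_{\alpha_I}\Big)^2=\sum_\alpha\Big(\sum_{I:\alpha_I=\alpha}f_I\Big)^2\leq\Lambda^q\sum_If_I^2 .
\]
By concavity, $\sum_w\pi_w^{1-2/\varrho}\leq2^{2M/\varrho}$. So the left side of (\ref{eq:level}) is at most $(\beta^2\Lambda(\varrho-1))^q2^{2M/\varrho}$. The choice $\varrho=1+1/(4\beta^2\Lambda)\geq2$ proves the claim.

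\textit{Step 2: expanding the likelihood ratio.} The density of $\Prob_x$ with respect to the uniform measure is $\prod_\nu(1+\beta x_{\alpha_\nu}\zeta_\nu)$. As in \cite[Proposition 6.1]{forbes2018}, group its monomials of degree at least $K$ by their first $K$ factors. The density becomes
\[
\sum_{q<K}\beta^q\sum_{|I|=q}x_{\alpha_I}\zeta_I
+\sum_{\nu=1}^N\Big(\beta^K\sum_{|I|=K,\ \max I=\nu}x_{\alpha_I}\zeta_I\Big)\prod_{\nu'>\nu}\big(1+\beta x_{\alpha_{\nu'}}\zeta_{\nu'}\big).
\]
Multiply by $\mathbb{I}\{U_N\in E_x\}$ and apply $\E_x\E_0$.

In the first sum, condition on $U_N$. We have $\E_x\E_0\mathbb{I}\{U_N\in E_x\}\leq p_0$. By the Cauchy--Schwarz inequality and (\ref{eq:level}), the term of degree $q$ contributes at most $2^{-q}\Gamma\sqrt{p_0}$. These terms total at most $2\Gamma\sqrt{p_0}$.

In the $\nu$-th term of the second sum, first integrate over $\zeta_{\nu+1},\dots,\zeta_N$. This replaces the indicator and the product by $\Prob_x(U_N\in E_x\mid U_\nu)$. That quantity lies in $[0,1]$ and depends on the earlier signs only through $U_\nu$. We may therefore replace each $\zeta_I$ by $\E_0[\zeta_I\mid U_\nu]$. By (\ref{eq:level}) with $U=U_\nu$, the term is at most $2^{-K}\Gamma$. Summing over $\nu$ completes the proof. \qed

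\subsection{Proof of Lemma \ref{le:drift}}
For any $Q$ and $Q'$, Jensen's inequality gives
\[
|\cH Q-\cH Q'|^p(s,a)\leq\frac{\gamma^p}{\pi_{\min}}\sum_{s',a'}P_a(s,s')\pi_b(a'|s')\,|Q-Q'|^p(s',a').
\]
Average over $D$ and use stationarity. It follows that $\cH$ is Lipschitz in $\|\cdot\|_{p,D}$ with constant
\[
\gamma\,\pi_{\min}^{-1/p}\leq e^{-1/r}e^{1/(2r)}\leq1-\frac1{3r}.
\]
Let $\rho=\|\theta'-\theta\|_\infty$, so that $\Phi\theta'-\Phi\theta=\rho\Phi v$. Since $p$ is even, H\"older's inequality yields
\begin{align*}
G(v,\theta)-G(v,\theta')&=\rho\|\Phi v\|_{p,D}^p+\sum_{s,a}D(s,a)\,(\phi(s,a)^\top v)^{p-1}\,[\cH\Phi\theta-\cH\Phi\theta'](s,a)\\
&\geq\rho\|\Phi v\|_{p,D}^p-\Big(1-\frac1{3r}\Big)\rho\|\Phi v\|_{p,D}^p\ \geq\ \frac{\lambda_p\,\rho}{3r}.
\end{align*}
This proves the lemma. \qed

\end{document}
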